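# A Short Proof of Condition-Number-Free Convergence for Randomized Alternating Direction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Candès, Jiang and Pilanci on RDMM, a distributed least squares solver whose rate does not depend on the conditioning of the data. We give a proof in three short steps that follows one scalar, the variance of the iterates across workers. The proof needs no dual solution and no matrix coupling the workers. The statement requires one correction: we show that it is false with the printed stepsize. With stepsize $1-\delta^2$, where $\delta$ is the distortion of the sketches, we prove the claimed inequality under the original hypotheses, with a smaller constant. We also bound the error for every other stepsize and extend the argument to regularized objectives.

## 1. Introduction

Consensus methods minimize a sum of local losses by letting each worker solve its own problem while multipliers push the answers together (Boyd et al., 2011). Their speed usually deteriorates on ill-conditioned data. Candès, Jiang and Pilanci, henceforth CJP, proposed RDMM to remove this dependence for

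$$f(x)=\tfrac12\|Ax-b\|^2,\qquad A\in\mathbb R^{n\times d}.$$

The minimizer $x^*$ is assumed unique, so $A$ has full column rank. Worker $i\in[N]$ holds a sketch $(S_iA,S_ib)$. Starting from $\lambda_i^0=0\in\mathbb R^d$, their Algorithm 1 iterates

$$
\begin{aligned}
x_i^{k+1}&=(A^\top S_i^\top S_iA)^{-1}(A^\top S_i^\top S_ib-\lambda_i^k),\\
\lambda_i^{k+1}&=\lambda_i^k+\mu A^\top A\,(x_i^{k+1}-\bar x^{k+1}),
\end{aligned}\tag{1}
$$

where $\bar x^k=\frac1N\sum_i x_i^k$. For some $0<\delta<1$, the sketches satisfy

$$\sum_{i=1}^N S_i^\top S_i=cI,\qquad (1-\delta)\|Az\|^2\le\|S_iAz\|^2\le(1+\delta)\|Az\|^2\quad\text{for all } i,z. \tag{2}$$

CJP take $c=1$. Their main result, Theorem 2, asserts for $N=\mathcal O(n/(d\log d))$ and all $k\ge1$ that

$$\frac1N\sum_{i=1}^N f(x_i^k)-f(x^*)\le\frac{\delta^{2(k-1)}}{(1-\delta)^2}\,f(x^*) \tag{3}$$

when the stepsize is

$$\mu_0=(1-\delta^2)\Big(1-\frac{N-1}{N}\,\frac{2\delta}{1-\delta}\Big)^{-1}.$$

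We give an elementary proof of (3) with $\mu=1-\delta^2$ in place of $\mu_0$. A change is unavoidable, since Section 3 shows that the method can diverge with $\mu_0$. No hypothesis is added and the conclusion is not weakened. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm.

## 2. Related Work

The analysis of CJP takes place in the dual. It constructs optimal multipliers and derives a recursion in which each worker's dual error depends on all the others. It then dominates this recursion by an $N\times N$ matrix of operator norms, applies Gershgorin's theorem, and converts back to the primal variables. We know of no other proof written for RDMM.

A second route comes from general theory. Iteration (1) is a preconditioned Uzawa method (Arrow et al., 1958; Elman & Golub, 1994), or equivalently a gradient method on multipliers with a fixed sum (Xiao & Boyd, 2006; Scaman et al., 2017). One can form the dual Hessian on $\mathbb R^{Nd}$, restrict it to the zero-sum subspace, bound its spectrum there, and then relate the dual error to the objective. Our stepsize and contraction factor are the classical optimal ones for a spectrum in $[(1+\delta)^{-1},(1-\delta)^{-1}]$, and we claim no novelty for them. Our second step is a worker-by-worker form of the familiar contraction of the residual in such methods.

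Closest to our viewpoint are the continuous-time zero-gradient-sum algorithms of Lu & Tang (2012). They work with primal variables, keep the sum of the local gradients at zero, and use this invariant to bound the error by the disagreement among nodes. Our third step uses the same idea, and the invariant also appears in CJP. Lu and Tang obtain their rate from a Bregman-type Lyapunov function and a comparison of two $N\times N$ matrices. Here the variance itself contracts, so neither is needed. Exploiting the closeness of local and global Hessians is familiar from DANE (Shamir et al., 2014).

## 3. RDMM Lower Bound

One family of examples shows which stepsizes can work. Let $N\ge2$, and choose $h_1,\dots,h_N\in[1-\delta,1+\delta]$ with $\sum_ih_i=c$ and $h_1=h_2=h$. With $e_i$ the standard basis of $\mathbb R^N$, take

$$A=\frac1{\sqrt c}\big(\sqrt{h_1},\dots,\sqrt{h_N}\big)^\top,\qquad b=e_1-e_2,\qquad S_i=\sqrt c\,e_i^\top .$$

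Then (2) holds, $A^\top A=1$, and $f(x)=1+x^2/2$. Iteration (1) gives

$$x_i^1=\sqrt{c/h}\;b_i,\qquad h_i(x_i^{k+1}-x_i^k)=-\mu(x_i^k-\bar x^k).$$

By induction, $\bar x^k=0$ and $x_i^k=(1-\mu/h)^{k-1}x_i^1$. Hence

$$\frac1N\sum_{i=1}^N f(x_i^k)-f(x^*)=\frac{c}{Nh}\Big(1-\frac\mu h\Big)^{2(k-1)}f(x^*). \tag{4}$$

**The printed normalization, $c=1$.** Summing the lower bounds in (2) forces $\delta\ge1-1/N$. It follows that

$$1-\frac{N-1}{N}\,\frac{2\delta}{1-\delta}\le1-\frac{2(N-1)^2}{N}\le0,$$

so $\mu_0$ is negative or undefined. For any such $\delta$ we may take all $h_i=1/N$, and then (4) diverges whenever $\mu<0$. The printed statement therefore fails for every $N\ge2$.

**The rescaled normalization, $c=N$.** This choice allows small $\delta$, but it does not rescue $\mu_0$. For $N\ge4$ take

$$(h_i)=(h,\,h,\,2-h,\,2-h,\,1,\dots,1),\qquad h=1\pm\delta.$$

The worse of the two signs gives the contraction factor

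$$\rho(\mu):=\max\Big\{\Big|1-\frac{\mu}{1-\delta}\Big|,\ \Big|1-\frac{\mu}{1+\delta}\Big|\Big\}. \tag{5}$$

Both entries equal $\delta$ at $\mu=1-\delta^2$. The first exceeds $\delta$ for larger $\mu$, and the second for smaller $\mu$. Thus, when $c=N\ge4$, *no stepsize other than $1-\delta^2$ can guarantee (3)*. For example, $N=4$ and $\delta=1/4$ give $\mu_0=15/8$ and $\rho(\mu_0)=3/2$.

The size condition on $N$ does not exclude these examples. Replace $(A,b,S_i)$ by $(A\otimes I_d,\ b\otimes u,\ S_i\otimes I_d)$ for a unit vector $u\in\mathbb R^d$. Then append any number of zero rows to $A$ and $b$, assigning each new row to one worker with weight $\sqrt c$. Both (2) and (4) are preserved, with $d$ arbitrary and $n$ as large as desired.

The discrepancy arises in Appendix A.2 of CJP, where the diagonal entries in the Gershgorin step are bounded by $1-\mu/(1+\delta)$. This agrees with (5) only for $0\le\mu\le1-\delta^2$, an interval that never contains $\mu_0$ when $N\ge2$.

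## 4. RDMM for Quadratic Loss

### 4.1. Randomized Preprocessing

We treat both normalizations at once.

**Definition 1.** Let $c>0$ and $0<\delta<1$. The matrices $\{S_i\}_{i=1}^N$ form a *$\delta$-stable decomposition of $cI$* for $A$ if (2) holds.

The case $c=1$ is the definition of CJP. The case $c=N$ is the natural one when the rows of an orthogonal matrix are split into $N$ equal blocks and multiplied by $\sqrt N$, as is usual for randomized Hadamard sketches (Tropp, 2011). Randomness serves only to produce matrices satisfying (2). The convergence theorem, here as in CJP, assumes (2) and is deterministic.

### 4.2. Distributed Iteration

Choose coordinates with $A^\top A=I$, and put $H_i=A^\top S_i^\top S_iA$. Subtracting consecutive primal updates eliminates the multipliers and leaves

$$x_i^{k+1}-\bar x^k=(I-\mu H_i^{-1})(x_i^k-\bar x^k).$$

When $\rho(\mu)<1$, every worker moves closer to the previous average, so the variance shrinks. Because the multipliers sum to zero, the variance also controls the distance to $x^*$. This yields the following theorem, proved in full in Appendix A.1.

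**Theorem 1 (RDMM for Quadratic Loss).** *Suppose $f$ has a unique minimizer $x^*$ and $\{S_i\}_{i=1}^N$ is a $\delta$-stable decomposition of $cI$ for $A$. For every stepsize $\mu$ and all $k\ge1$, the iterates (1) satisfy*

$$\frac1N\sum_{i=1}^N f(x_i^k)-f(x^*)\le\frac{c}{N(1+\delta)}\cdot\frac{\rho(\mu)^{2(k-1)}}{(1-\delta)^2}\,f(x^*).$$

*In particular, $\mu=1-\delta^2$ gives $\rho(\mu)=\delta$, and (3) holds both for $c=1$ and for $c=N$.*

Under the hypotheses of CJP, the constant improves on (3) by the factor $N(1+\delta)$, and no relation between $N$, $n$ and $d$ is needed. For $c=N\ge4$, Section 3 shows that the rate $\rho(\mu)$ is exact in the worst case for every stepsize.

One might instead keep $\sum_iS_i^\top S_i=I$ and read the bounds in (2) as $(1\pm\delta)/N$. This reading is covered too. Running (1) with $(S_i,\mu/N)$ produces the same primal iterates as running it with $(\sqrt N S_i,\mu)$, so (3) then holds with stepsize $(1-\delta^2)/N$.

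## 5. RDMM for Regularized Least Squares

The last two steps of the proof do not require $H_i$ to stay fixed between iterations. They therefore apply beyond quadratic losses, as we verify in Appendix A.2. Write $\|x\|_G^2=x^\top Gx$.

**Theorem 2 (RDMM for Smooth Losses).** *Let $G\succ0$ and $0<\delta<1$. Let $f_1,\dots,f_N$ be twice continuously differentiable, with $(1-\delta)G\preceq\nabla^2f_i\preceq(1+\delta)G$ everywhere, and let $x^*$ minimize $\sum_if_i$. Starting from $\lambda_i^0=0$, iterate*

$$x_i^{k+1}=\arg\min_x\ f_i(x)+x^\top\lambda_i^k,\qquad \lambda_i^{k+1}=\lambda_i^k+(1-\delta^2)\,G(x_i^{k+1}-\bar x^{k+1}).$$

*Then for all $k\ge1$,*

$$\sum_{i=1}^N\|x_i^k-x^*\|_G^2\le\frac{\delta^{2(k-1)}}{1-\delta^2}\sum_{i=1}^N\|x_i^1-x^*\|_G^2 .$$

For example, Algorithm 2 of CJP for high-dimensional ridge regression uses sketches that are $\delta$-stable for $A^\top$. With stepsize $1-\delta^2$, it is the case

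$$f_i(y)=\tfrac12\|S_iA^\top y\|^2+\tfrac1{2N}\|y\|^2-\tfrac1Nb^\top y,\qquad G=AA^\top+\tfrac1NI.$$

## 6. Discussion

Once its stepsize is corrected, RDMM has the guarantee that its authors announced. The proof rests on the bias–variance identity, applied three times, and every matrix estimate in it concerns a single worker. This also explains why the stepsize $1-\delta^2$ does not involve $N$: the workers interact only through their average, and recentering at the average can only decrease a mean squared distance.

## References

Arrow, K. J., Hurwicz, L., and Uzawa, H. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

Boyd, S., Parikh, N., Chu, E., Peleato, B., and Eckstein, J. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1):1–122, 2011.

Candès, E., Jiang, Q., and Pilanci, M. Randomized alternating direction methods for efficient distributed optimization. Manuscript.

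Elman, H. C. and Golub, G. H. Inexact and preconditioned Uzawa algorithms for saddle point problems. *SIAM Journal on Numerical Analysis*, 31(6):1645–1661, 1994.

Lu, J. and Tang, C. Y. Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case. *IEEE Transactions on Automatic Control*, 57(9):2348–2354, 2012. arXiv:1104.5422.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In *ICML*, 2017. arXiv:1702.08704.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014. arXiv:1312.7853.

Tropp, J. A. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3(1–2):115–126, 2011.

Xiao, L. and Boyd, S. Optimal scaling of a gradient method for distributed resource allocation. *Journal of Optimization Theory and Applications*, 129(3):469–488, 2006.

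## A. Missing Proofs

### A.1. Proof of Theorem 1

*Proof.* Let $W=(A^\top A)^{-1/2}$. Replacing $(A,\,b,\,x_i^k,\,\lambda_i^k)$ by $(AW,\ b-Ax^*,\ W^{-1}(x_i^k-x^*),\ W\lambda_i^k)$ preserves (1), (2) and the objective values. So we may assume $A^\top A=I$ and $x^*=0$. Then

$$A^\top b=0,\qquad f(x^*)=\tfrac12\|b\|^2,\qquad f(x)-f(x^*)=\tfrac12\|x\|^2 .$$

By (2), the symmetric matrix $H_i=A^\top S_i^\top S_iA$ has eigenvalues in $[1-\delta,1+\delta]$. Hence $\|I-H_i\|\le\delta$ and $\|I-\mu H_i^{-1}\|\le\rho:=\rho(\mu)$.

Write $\mathbb E$ for the average over $i\in[N]$, and let $V_k=\mathbb E\|x_i^k-\bar x^k\|^2$. Expanding the square gives, for every $z$,

$$V_k=\mathbb E\|x_i^k-z\|^2-\|\bar x^k-z\|^2. \tag{6}$$

*Step 1: the initial variance.* Since $\lambda_i^0=0$, the vector $S_iAx_i^1$ is the orthogonal projection of $S_ib$ onto the range of $S_iA$. By (6) with $z=0$ and by (2),

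$$(1-\delta)V_1\le(1-\delta)\,\mathbb E\|x_i^1\|^2\le\mathbb E\|S_iAx_i^1\|^2\le\mathbb E\|S_ib\|^2=\frac cN\|b\|^2 .$$

*Step 2: the variance recursion.* For $k\ge1$, (1) gives $H_i(x_i^{k+1}-x_i^k)=\lambda_i^{k-1}-\lambda_i^k=-\mu(x_i^k-\bar x^k)$. By (6) at time $k+1$ with $z=\bar x^k$,

$$V_{k+1}\le\mathbb E\|x_i^{k+1}-\bar x^k\|^2=\mathbb E\|(I-\mu H_i^{-1})(x_i^k-\bar x^k)\|^2\le\rho^2V_k .$$

*Step 3: the variance controls the error.* The multipliers start at zero and their increments average to zero. Hence $\mathbb E\,H_ix_i^k=\frac cNA^\top b-\mathbb E\lambda_i^{k-1}=0$, that is, $\bar x^k=\mathbb E\,(I-H_i)x_i^k$. By (6) with $z=0$ and convexity of $\|\cdot\|^2$,

$$V_k=\mathbb E\|x_i^k\|^2-\|\mathbb E\,(I-H_i)x_i^k\|^2\ge(1-\delta^2)\,\mathbb E\|x_i^k\|^2 .$$

Combining the three steps,

$$\mathbb E f(x_i^k)-f(x^*)=\frac12\mathbb E\|x_i^k\|^2\le\frac{\rho^{2(k-1)}V_1}{2(1-\delta^2)}\le\frac cN\cdot\frac{\rho^{2(k-1)}}{(1+\delta)(1-\delta)^2}\,f(x^*).\qquad\square$$

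### A.2. Proof of Theorem 2

*Proof.* The same change of variables, with $W=G^{-1/2}$, reduces to $G=I$ and $x^*=0$. The primal update reads $\nabla f_i(x_i^{k+1})=-\lambda_i^k$. For any $u,v$,

$$\nabla f_i(u)-\nabla f_i(v)=H_i(u,v)(u-v),\qquad H_i(u,v):=\int_0^1\nabla^2f_i\big(v+t(u-v)\big)\,dt,$$

and $H_i(u,v)$ is symmetric with eigenvalues in $[1-\delta,1+\delta]$.

Step 2 applies with $H_i(x_i^{k+1},x_i^k)$ in place of $H_i$, and gives $V_{k+1}\le\delta^2V_k$. Step 3 applies with $H_i(x_i^k,0)$ in place of $H_i$, because

$$\mathbb E\,H_i(x_i^k,0)\,x_i^k=-\mathbb E\lambda_i^{k-1}-\mathbb E\nabla f_i(0)=0 .$$

Therefore

$$(1-\delta^2)\,\mathbb E\|x_i^k\|^2\le V_k\le\delta^{2(k-1)}V_1\le\delta^{2(k-1)}\,\mathbb E\|x_i^1\|^2.\qquad\square$$
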